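# A Topological Threshold for Nonconvex Split Feasibility Problems: Projection Complexity and Strong Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the split feasibility problem with a closed set $C\subseteq\mathbb R^n$ known only through its metric projection, a closed convex set $Q$, and a matrix with $m<n$ rows. Consider normalized consistent problems. If every nonempty intersection of $C$ with an open ball is $(m-1)$-connected, a randomized method finds an $\varepsilon$-solution with probability $1-\delta$ after $O(m\log(n/\varepsilon\delta))$ projections. If the intersections are only $(m-2)$-connected, every randomized method needs at least of the order of $(4\varepsilon)^{-(n-m)}$ projections in the worst case. The first condition is equivalent to a dimension bound that extends to separable Hilbert spaces. Under this bound and a Slater-type condition, an S-subgradient method with exact projections onto $C$ converges strongly to a solution from Gaussian-almost every initial point. Constraints $u(t)\in K$ in $L^2$ of a bounded domain satisfy the bound for every closed $K$ and every $m$.

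**Keywords:** split feasibility problem; nonconvex; S-subgradient projection method; oracle complexity; hidden convexity; strong convergence

**MSC:** 47J25; 90C26; 90C60; 41A65

## 1. Introduction

Given closed sets $C\subseteq\mathbb R^n$ and $Q\subseteq\mathbb R^m$ and an $m\times n$ matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a vector $u$ with

$$u\in C\quad\text{and}\quad Au\in Q.$$

For convex sets, the standard tool is Byrne's CQ algorithm [2]:

$$u_{k+1}=P_C(u_k-\rho_kA^*r_k),\qquad r_k=(I-P_Q)Au_k. \tag{1}$$

López et al. [3] removed the need to know $\|A\|$ by taking

$$\rho_k=\frac{\lambda_k\|r_k\|^2}{2\|A^*r_k\|^2},\qquad 0<\lambda_k<4. \tag{2}$$

Yang [4] replaced the two sets by half-spaces, and Guo [5] expressed that scheme through subgradient projectors.

Chen, Postolache and Yao [6] sought a globally convergent method for the nonconvex SFP. They proved convergence in $\mathbb R^n$ for level sets of S-subdifferentiable functions, and asked whether infinite dimensional spaces can be treated and whether a modified method converges strongly. Their functions may be nonconvex, but their hypotheses force the level sets to be convex (Lemma 1). The question behind their work therefore remains: for which nonconvex sets can projections find a true solution?

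General first-order methods for the nonconvex SFP reach stationary points [7,8], and polynomial constraints can be handled by semidefinite hierarchies [9]. Exact convex relaxations are known for special structures, including integral constraints [10], quadratic matrix programs [11], and the rotation group with one linear constraint [12]. The last work combines a topological argument with a low dimensional ellipsoid method.

In this paper, we show that the difficulty of the problem is governed by the topology of the intersections of $C$ with balls. Throughout, $Q$ is convex and exact projections onto $C$ are available.

- In $\mathbb R^n$, these intersections are $(m-1)$-connected exactly when every set of nearest points is a singleton or has affine dimension greater than $m$ (Theorem 1).
- For such sets, $O(m\log(n/\varepsilon\delta))$ projections solve a normalized consistent problem to accuracy $\varepsilon$ with probability $1-\delta$ (Theorem 2). No smoothness, algebraic structure or constraint qualification is assumed.
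- With one degree of connectivity less, the worst-case number of projections is exponential in $n-m$ for every method (Theorem 3).
- In separable Hilbert spaces, the dimension bound and a Slater-type condition give strong convergence from almost every initial point (Theorem 4). Pointwise constraints in $L^2$, binary ones included, are covered. For them, compact operators are also allowed, with a residual set of initial points (Theorem 5).

Theorem 4 addresses both questions of [6] by means of a modified iteration. We make no claim about the original iteration of [6] in infinite dimensions.

Several ingredients are known. The modified iteration updates the unprojected point, as in the linearized Bregman method [13] and in dual averaging and BinaryConnect [14]. We use the Lyapunov function of [13], where the potential is assumed strongly convex. The convex function attached to a closed set is Asplund's [15]. Lemma 2 is a variant of a theorem of Zajíček [16]; see also [17]. Connectedness of intersections with balls and continuous near-best selections are classical topics in approximation theory [18]. The proof of Theorem 2 uses the ideas of accuracy certificates [19] and of isolation by random weights [20].

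## 2. Preliminaries

Let $H$ be a separable real Hilbert space and $H_2$ a real Hilbert space; either may be finite dimensional. We write $d_C$ for the distance to $C$ and $P_C(x)$ for the set of nearest points. A singleton is identified with its element.

**Definition 1** ([5,6])**.** Let $S\subseteq H_2$ be closed and convex and let $r>0$. An *S-subgradient* of $q:H_2\to\mathbb R$ at $v$ is a vector $s$ such that

$$\langle s,z-v\rangle+q(v)+\tfrac r2d_S^2(v)\le q(z)+\tfrac r2d_S^2(z),\qquad\forall z\in H_2.$$

Suppose that $q$ is continuous, that $\emptyset\ne Q=\{q\le\xi\}\subseteq S$, and that an S-subgradient $s_q(v)$ is chosen at every $v$. The *S-subgradient projector* is $I-R$, where $R=0$ on $Q$ and

$$R(v)=\frac{q(v)-\xi}{\|s_q(v)\|^2}\,s_q(v),\qquad v\notin Q.$$

Every nonempty closed convex $Q$ arises in this way, with $q=d_Q$, $\xi=0$, $S=H_2$ and $R=I-P_Q$.

**Lemma 1.** *In Definition 1, the set $Q$ is convex, $R$ is well defined, and*

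$$\langle R(v),v-z\rangle\ge\|R(v)\|^2,\qquad\forall v\in H_2,\ z\in Q. \tag{3}$$

*If $v_j\to v\notin Q$, then $\liminf_j\|R(v_j)\|>0$.*

**Proof.** The continuous function $\tilde q=q+\frac r2d_S^2$ has a subgradient everywhere, so it is convex and $s_q$ is locally bounded. Since $\tilde q\ge q$, with equality on $S\supseteq Q$, we have $Q=\{\tilde q\le\xi\}$. For $v\notin Q$ and $z\in Q$,

$$\langle s_q(v),v-z\rangle\ge\tilde q(v)-\tilde q(z)\ge q(v)-\xi>0.$$

This gives $s_q(v)\ne0$ and (3). The last claim follows from $\|R(v_j)\|=(q(v_j)-\xi)/\|s_q(v_j)\|$ for large $j$. □

For a nonempty closed set $C\subseteq H$, put

$$\varphi(x)=\tfrac12\|x\|^2-\tfrac12d_C^2(x)=\sup_{u\in C}\left\{\langle x,u\rangle-\tfrac12\|u\|^2\right\}.$$

This function is convex and Lipschitz on bounded sets, and $P_C(x)\subseteq\partial\varphi(x)$. In $\mathbb R^n$, the formula for the subdifferential of a maximum gives $\partial\varphi(x)=\operatorname{conv}P_C(x)$.

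**Definition 2.** A point $x$ is *regular* if every sequence $u_j\in C$ with $\|x-u_j\|\to d_C(x)$ converges strongly. We set

$$\nu(C)=\inf\{\dim\partial\varphi(x):x\text{ is not regular}\},\qquad\inf\emptyset=\infty,$$

where $\dim$ is the affine dimension.

If $x$ is regular, then $P_C(x)$ is a singleton, and $u_j\to P_C(x)$ whenever $u_j\in P_C(x_j)$ and $x_j\to x$. In $\mathbb R^n$, regularity just means that the nearest point is unique. For convex $C$, every point is regular.

**Definition 3.** A closed set $C\subseteq\mathbb R^n$ has *property $(T_m)$* if, for every open ball $B$ and every $1\le j\le m$, each continuous map from the sphere $\mathbb S^{j-1}$ to $C\cap B$ extends to a continuous map from the disc $\mathbb D^j$ to $C\cap B$.

Thus $(T_m)$ says that every nonempty $C\cap B$ is $(m-1)$-connected. Every closed set has $(T_0)$.

**Lemma 2.** *Let $L\subseteq H$ be a subspace with $\dim L\le m<\nu(C)$, and let $\mu$ be a nondegenerate Gaussian measure on $H$. For $\mu$-almost every $a$, all points of $a+L$ are regular. In $\mathbb R^n$, this holds for Lebesgue-almost every $a$.*

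**Proof.** The Cameron–Martin space of $\mu$ contains a countable set $Z$ that is dense in $H$. Let $x$ be nonregular. Then $\partial\varphi(x)$ contains affinely independent points $g_0,\dots,g_{m+1}$. Choose elements of $Z$ close to the vectors $g_i-g_0$. They span an $(m+1)$-dimensional space $V$ in which the orthogonal projection of $\partial\varphi(x)$ has nonempty interior. Hence, for some integer $j$ and some $v$ in a fixed countable dense subset of $V$,

$$\|x\|\le j,\qquad\varphi(x+z)\ge\varphi(x)+\langle v,z\rangle+\|z\|/j\quad\forall z\in V. \tag{4}$$

Let $E$ be the set of all $x$ satisfying (4). It is closed and bounded, so $E+L$ is closed. There are countably many triples $(V,v,j)$, so it suffices to prove $\mu(E+L)=0$.

For $x,x'\in E$, write $x'-x=z+h$ with $z\in V$ and $h\perp V$. Apply (4) at $x$ with $z$, and at $x'$ with $-z$. Adding gives

$$2\|z\|/j\le\varphi(x'-h)-\varphi(x')+\varphi(x+h)-\varphi(x)\le2\Lambda\|h\|,$$

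where $\Lambda$ is a Lipschitz constant of $\varphi$ on the ball of radius $3j$. So $x=\Gamma(P_{V^\perp}x)$ on $E$ for a Lipschitz map $\Gamma$.

Fix $p\in H$. Every point of $(E+L)\cap(p+V)$ has the form $\Gamma(P_{V^\perp}(p-l))+l$ with $l\in L$. This intersection is thus contained in a Lipschitz image of a subset of $L$. Since $\dim L<\dim V$, it is Lebesgue null in $p+V$. Fubini's theorem gives $\int_V\mu(E+L-z)\,dz=0$. Translations by $V$ preserve $\mu$-null sets, so $\mu(E+L)=0$. □

**Lemma 3** (center of gravity method; [21], Theorem 2.1)**.** *Let $f$ be continuous and convex on a convex body $Y_1\subseteq\mathbb R^m$. Let $y_i$ be the centroid of $Y_i$, let $g_i\in\partial f(y_i)$, and put $Y_{i+1}=\{y\in Y_i:\langle g_i,y-y_i\rangle\le0\}$. Then*

$$\min_{i\le N}f(y_i)-\min_{Y_1}f\le(1-1/e)^{N/m}\left(\max_{Y_1}f-\min_{Y_1}f\right).$$

## 3. Nonconvex Split Feasibility Problem in Finite Dimensional Spaces

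We first identify the topological meaning of $\nu(C)$.

**Theorem 1.** *A nonempty closed set $C\subseteq\mathbb R^n$ has $(T_m)$ if and only if $\nu(C)>m$.*

**Proof.** Suppose $\nu(C)>m$. Let $B$ be an open ball with center $a$, and let $g:\mathbb S^{j-1}\to C\cap B$ be continuous, with $j\le m$. Extend $g$ to the disc by

$$G(t\theta)=a+t(g(\theta)-a),\qquad0\le t\le1.$$

If $x$ lies on the segment from $a$ to $c\in C\cap B$ and $u\in P_C(x)$, then

$$\|u-a\|\le\|c-x\|+\|x-a\|=\|c-a\|.$$

Thus the compact set $G(\mathbb D^j)$ lies in $U=\{x:P_C(x)\subseteq B\}$. The set $U$ is open because $P_C$ is upper semicontinuous.

Take a locally finite triangulation of the open disc in which the diameter of each simplex is at most $\kappa$ times its distance to the boundary. Send each vertex $p$ to $G(p)+\kappa(1-\|p\|)\zeta_p$, where the $\zeta_p$ are independent and uniform in the unit ball of $\mathbb R^n$. Extend affinely over the simplices, and use $g$ on the boundary. The resulting map $\tilde G$ is continuous, and its image lies in $U$ when $\kappa$ is small.

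The images of the vertices of a simplex have a joint density. Conditioning on their differences and applying Lemma 2 shows that the image of the simplex almost surely consists of regular points. There are countably many simplices, and points of $C$ are regular. So, almost surely, $P_C\circ\tilde G$ is a continuous extension of $g$ with values in $C\cap B$.

Conversely, assume $(T_m)$, and suppose that $F=\operatorname{conv}P_C(x_0)$ has dimension between $1$ and $m$. Let $V$ be the subspace parallel to its affine hull. Choose $\bar u\in F$ and $\gamma>0$ such that $\bar u+z\in F$ for all $z\in V$ with $\|z\|\le\gamma$. Then

$$\varphi(x)\ge\varphi(x_0)+\langle\bar u,x-x_0\rangle+\gamma\|x-x_0\|,\qquad x\in x_0+V. \tag{5}$$

Also $\bar u\notin P_C(x_0)$, since nearest points lie on a sphere and are extreme points of $F$.

Let $Z\subseteq x_0+V$ be a cube with center $x_0$ and side $2\tau$, triangulated with mesh at most $\kappa$. We construct a continuous map $g:Z\to C$ such that

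$$\|g(x)-x\|\le d_C(x)+5i\kappa\quad\text{on the $i$-skeleton}.$$

At the vertices, choose nearest points. Given $g$ on the $(i-1)$-skeleton, consider an $i$-simplex with a vertex $p$. Its boundary is mapped into the open ball with center $p$ and radius $d_C(p)+(5i-2)\kappa$. By $(T_m)$, the map extends over the simplex inside the intersection of this ball with $C$. The required bound follows because $d_C$ is 1-Lipschitz.

For small $\kappa$, we obtain $\langle x,g(x)\rangle-\frac12\|g(x)\|^2\ge\varphi(x)-\gamma\tau/2$ on $Z$. Combining this with $\varphi(x_0)\ge\langle x_0,g(x)\rangle-\frac12\|g(x)\|^2$ and (5) yields

$$\langle g(x)-\bar u,x-x_0\rangle\ge\gamma\|x-x_0\|-\gamma\tau/2.$$

The right side is positive on the relative boundary of $Z$. By Brouwer's theorem, some $x_\tau\in Z$ satisfies $P_V(g(x_\tau)-\bar u)=0$. As $\tau\to0$, the points $g(x_\tau)$ have a cluster point $u\in P_C(x_0)$. Then $u-\bar u$ lies in both $V$ and $V^\perp$, so $u=\bar u$, a contradiction. □

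We now count projections. Let $1\le m<n$ and assume that:

- **(A1)** $C\subseteq\mathbb R^n$ is closed and is accessed only through an oracle that returns a point of $P_C(x)$;
- **(A2)** the closed convex set $Q\subseteq\mathbb R^m$ and the matrix $A$ are known, and $\|A\|\le1$;
- **(A3)** the SFP is consistent, and a solution $w_0$ of least norm satisfies $\|w_0\|\le1$.

The two bounds are normalizations obtained by scaling. An *$\varepsilon$-solution* is a point $u\in C$ with $d_Q(Au)\le\varepsilon$. We replace $Q$ by its intersection with the closed unit ball, which still contains $Aw_0$.

For $\varepsilon,\delta\in(0,1/2]$, put

$$M=\frac2\varepsilon,\quad\Lambda=2M+6,\quad h=\frac{\varepsilon}{4\sqrt n},\quad\tau=\frac{\varepsilon^2h\delta}{16n\Lambda^2},\quad N=\left\lceil3m\log\frac{2M\Lambda}{\tau^2}\right\rceil.$$

Draw $a$ uniformly from $[-h,h]^n$, and let $Y_1=Y=\{y\in\mathbb R^m:\|y\|\le M\}$. For $i=1,\dots,N$, let $y_i$ be the centroid of $Y_i$, let $z_i$ maximize $\langle y_i,\cdot\rangle$ over $Q$, and set

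$$u_i\in P_C(a-A^*y_i),\qquad Y_{i+1}=\{y\in Y_i:\langle z_i-Au_i,y-y_i\rangle\le0\}. \tag{6}$$

The output is a shortest $\varepsilon$-solution among $u_1,\dots,u_N$, if there is one.

**Theorem 2.** *Assume (A1)–(A3) and $(T_m)$. Method (6) uses $N=O(m\log(n/\varepsilon\delta))$ projections, with an absolute implied constant. With probability at least $1-\delta$, it returns an $\varepsilon$-solution $u$ with $\|u\|\le\|w_0\|+\varepsilon$.*

**Proof.** Let $\sigma$ be the support function of $Q$. It is 1-Lipschitz, and

$$\max_{y\in Y}\{\langle y,v\rangle-\sigma(y)\}=Md_Q(v). \tag{7}$$

Define

$$\psi_x(y)=\varphi(x-A^*y)+\sigma(y),\qquad\Phi(x)=\min_{y\in Y}\psi_x(y).$$

The function $\Phi$ is convex. Since $w_0\in C$, every $u\in P_C(x)$ satisfies $\|u\|\le2\|x\|+1$. Hence $\Phi$ is $\Lambda$-Lipschitz on the ball of radius $2$.

To a convex combination $\bar u=\sum t_ic_i$ of points $c_i\in C$, associate the affine function

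$$\ell(x)=\langle x,\bar u\rangle-\tfrac12\sum t_i\|c_i\|^2-Md_Q(A\bar u). \tag{8}$$

The definition of $\varphi$ and (7) give $\ell\le\Phi$ everywhere. For a single point $c\in C$, write $\ell_c$ for this function.

*Step 1: The dual minimum is attained by one point of $C$.* By Theorem 1 and Lemma 2, almost surely every point of $a+\operatorname{ran}A^*$ is regular, so $\varphi$ is differentiable at these points. Let $y^*$ minimize $\psi_a$ on $Y$, and put $w=P_C(a-A^*y^*)$. The optimality condition says that $y^*$ maximizes $\langle y,Aw\rangle-\sigma(y)$ on $Y$. By (7),

$$\Phi(a)=\ell_w(a).$$

In particular $\ell_w(a)\ge\ell_{w_0}(a)$. Since $\|a\|\le\varepsilon/4$, this gives

$$\tfrac12\|w-a\|^2+Md_Q(Aw)\le\tfrac12\|w_0-a\|^2\le1.$$

Therefore

$$d_Q(Aw)\le\varepsilon/2,\qquad\|w\|\le\|w_0\|+\varepsilon/2\le2. \tag{9}$$

It remains to show that some $u_i$ lies within $\varepsilon/2$ of $w$.

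*Step 2: A combination of the oracle answers is almost optimal.* Consider

$$\hat\psi(y)=\max_{i\le N}\left\{\langle a-A^*y,u_i\rangle-\tfrac12\|u_i\|^2\right\}+\sigma(y).$$

This function is convex and $\Lambda$-Lipschitz. At $y_i$, it agrees with $\psi_a$ and has the subgradient $z_i-Au_i$. So (6) is also a run of the center of gravity method for $\hat\psi$. Lemma 3 and the choice of $N$ give

$$\min_Y\hat\psi\ge\min_i\psi_a(y_i)-\tau^2\ge\Phi(a)-\tau^2.$$

By the minimax theorem and (7), there is a convex combination $\bar u=\sum t_iu_i$ whose function (8) satisfies

$$\ell(a)=\min_Y\hat\psi\ge\Phi(a)-\tau^2. \tag{10}$$

*Step 3: The combination is concentrated near $w$.* For each coordinate vector $e_j$, put

$$\Delta_j=\frac{\Phi(a+\tau e_j)-2\Phi(a)+\Phi(a-\tau e_j)}{\tau}\ge0.$$

Adding the inequalities $\Phi(a\pm\tau e_j)\ge\ell(a\pm\tau e_j)$ and $\Phi(a\mp\tau e_j)\ge\ell_w(a\mp\tau e_j)$, and using (10), we get

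$$|\langle\bar u-w,e_j\rangle|\le\Delta_j+\tau.$$

For a $\Lambda$-Lipschitz function $f$ of one variable, put $k(s)=f(s+\tau)-f(s)$. Then

$$\int_{-h}^h\big(k(s)-k(s-\tau)\big)\,ds=\int_{h-\tau}^hk-\int_{-h-\tau}^{-h}k\le2\Lambda\tau^2.$$

Applying this in the $j$th coordinate gives $\mathbb E\Delta_j\le\Lambda\tau/h$. By Markov's inequality, with probability at least $1-\delta$,

$$\|\bar u-w\|\le\sum_j\Delta_j+n\tau\le\beta:=\frac{2n\Lambda\tau}{h\delta}.$$

On this event, the inequality $\ell(a)\ge\ell_w(a)-\tau^2$ gives

$$\tfrac12\sum t_i\|u_i\|^2-\tfrac12\|w\|^2\le(M+1)\beta+\tau^2.$$

Since $\tau^2\le\beta$ and $\|w\|\le2$,

$$\sum t_i\|u_i-w\|^2=\sum t_i\|u_i\|^2-\|w\|^2-2\langle w,\bar u-w\rangle\le(2M+8)\beta\le2\Lambda\beta=\frac{\varepsilon^2}4.$$

Some $u_i$ is therefore within $\varepsilon/2$ of $w$, and (9) completes the proof. □

The next theorem shows that $(T_m)$ cannot be weakened to $(T_{m-1})$, whatever method is used.

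**Theorem 3.** *Let $0<\varepsilon<1/4$, let $Q=\{0\}$, and let $A$ be the projection onto the first $m$ coordinates. For every randomized method that makes at most $N$ oracle calls, there is an instance satisfying (A1)–(A3) and $(T_{m-1})$ on which it returns an $\varepsilon$-solution with probability at most*

$$(N+1)(4\varepsilon)^{n-m}.$$

**Proof.** Write points as $(s,v)\in\mathbb R^m\times\mathbb R^{n-m}$, and put $\rho=2\varepsilon$. For $z$ in the unit ball of $\mathbb R^{n-m}$, define

$$E_z=\{(0,v):\|v-z\|\ge2\rho\},\qquad C_z=\{x:d_{E_z}(x)\ge\rho\}.$$

The point $(0,z)$ is a solution of norm at most one.

We compute $\nu(C_z)$. Points of $C_z$ are regular. Suppose $0<d_{E_z}(x)<\rho$, where $x=(s,v)$. The nearest point of $E_z$ is $p=(0,v)$ if $\|v-z\|\ge2\rho$. Otherwise $\|v-z\|>\rho$, and it is

$$p=\left(0,\ z+2\rho\frac{v-z}{\|v-z\|}\right).$$

In both cases, $p$ is also the nearest point of $E_z$ to $x'=p+\rho(x-p)/\|x-p\|$, so $x'\in C_z$. The open ball with center $p$ and radius $\rho$ misses $C_z$. Hence $P_{C_z}(x)=\{x'\}$.

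If $x=(0,v)\in E_z$, then $P_{C_z}(x)$ contains the sphere $\{(s,v):\|s\|=\rho\}$, whose affine dimension is $m$. When $\|v-z\|>2\rho$, there are no other nearest points. Indeed, a point $(s,v')$ at distance $\rho$ from $x$ with $v'\ne v$ is closer than $\rho$ to $(0,v+t(v'-v))\in E_z$ for small $t>0$. Thus $\nu(C_z)=m$, and $C_z$ has $(T_{m-1})$ by Theorem 1.

Let $C_\infty=\{(s,v):\|s\|\ge\rho\}$. The computation above shows that $P_{C_z}(s,v)=P_{C_\infty}(s,v)$ whenever $\|v-z\|>2\rho$. At such points, let the two oracles break ties in the same way. Moreover, no such point is an $\varepsilon$-solution for $C_z$, because membership in $C_z$ forces $\|s\|\ge\rho$.

Fix the random choices of the method and run it with the oracle of $C_\infty$. This produces at most $N+1$ points, counting the output, and they do not depend on $z$. Choose $z$ uniformly in the unit ball. With probability at least $1-(N+1)(2\rho)^{n-m}$, all these points satisfy $\|v-z\|>2\rho$. The run on $C_z$ is then identical, and it fails. Averaging over the random choices gives a $z$ with the stated bound. □

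**Remark 1.** For these $A$ and $Q$, projecting an $\varepsilon$-net of the unit ball of $\ker A$ solves every instance with $(3/\varepsilon)^{n-m}$ calls. So the exponent in Theorem 3 is that of exhaustive search. Theorem 2 counts only projections. Replacing centroids by the ellipsoid method [21] in Step 2 avoids their computation and uses $O(m^2\log(n/\varepsilon\delta))$ projections.

**Remark 2.** Randomization is needed in Theorem 2. Keep $A$ and $Q$ as in Theorem 3, and let $C=\{(s,tz):\|s\|^2+t^2=1\}$ for a unit vector $z$. Then $\nu(C)=m+1$. A query $(s,v)$ with $v\perp z$ can be answered by a point with $t=0$, independently of $z$. If a deterministic method makes fewer than $n-m-1$ calls, we may choose $z$ orthogonal to the second components of all its queries and its output. The output is then not a $\frac12$-solution.

**Example 1** (convex constraints on a Gram matrix)**.** Let $p\ge k$, and let $\mathcal K$ be a nonempty closed convex set of positive semidefinite $k\times k$ matrices. Then

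$$C=\{U\in\mathbb R^{p\times k}:U^\top U\in\mathcal K\}$$

has $(T_{p-k})$. This includes spheres, Stiefel manifolds, and point configurations with two-sided bounds on their distances; compare [11].

To see this, let $U_1\ne U_2$ be nearest points to $X$, and let $E=\operatorname{ran}X$. Form the $2p\times k$ matrices

$$\tilde U=\frac12\begin{pmatrix}U_1+U_2\\U_1-U_2\end{pmatrix},\qquad\tilde X=\begin{pmatrix}X\\0\end{pmatrix}.$$

Then $\tilde U^\top\tilde U\in\mathcal K$ and $\|\tilde U-\tilde X\|=d_C(X)$. The maximum of $\langle X,U\rangle$ under $U^\top U=G$ is $\operatorname{tr}(G^{1/2}X^\top XG^{1/2})^{1/2}$ for any number of rows that is at least $k$. Hence $\tilde U$ is nearest to $\tilde X$ in the corresponding set of $2p\times k$ matrices. Optimality under left rotations makes $\tilde U\tilde X^\top$ symmetric.

Let $\Pi$ be the projection onto $(E\times\{0\})^\perp$. Then $\Pi\tilde U\ne0$ and $\Pi\tilde U\tilde X^\top=0$, so

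$$1\le\operatorname{rank}\Pi\tilde U\le k-\dim E\le\dim E^\perp.$$

Moving the columns of $\Pi\tilde U$ isometrically into $E^\perp$ gives a point of $P_C(X)$ with a nonzero component in $E^\perp$. Its orbit under the orthogonal group of $E^\perp$ has affine dimension at least $\dim E^\perp\ge p-k+1$. Thus $\nu(C)>p-k$.

**Example 2** (rotations)**.** The group $SO(p)$ has $(T_1)$. Suppose $X$ has two nearest rotations. After an isometry, we may assume that they are $I$ and $U$. Optimality of $I$ makes $X$ symmetric, with nonnegative trace on every plane. If $U$ rotates orthogonal planes $E_j$ through nontrivial angles $\theta_j$, then

$$0=\langle X,I-U\rangle=\sum_j(1-\cos\theta_j)\operatorname{tr}_{E_j}X.$$

So $\operatorname{tr}_{E_1}X=0$, and the whole circle of rotations of $E_1$ consists of nearest points. Hence $\nu(SO(p))\ge2$.

On $SO(p)$, maximizing a linear function is a nearest point problem. After translation and scaling, Theorem 2 returns a nearly optimal, nearly feasible rotation under one feasible linear constraint, using logarithmically many singular value decompositions. The algorithm of [12] computes the optimal value, and Remark 1 there leaves the recovery of a rotation for future work.

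## 4. Nonconvex Split Feasibility Problem in Hilbert Spaces

We turn to convergence to an exact solution. Assume that:

- **(B1)** $C\subseteq H$ is nonempty and closed, and $A:H\to H_2$ is bounded and linear;
- **(B2)** $Q\subseteq H_2$ and $R$ are as in Definition 1;
- **(B3)** either $\operatorname{int}Q$ meets $\operatorname{conv}A(C)$, or $H_2=\mathbb R^m$ and $Q$ meets $\operatorname{int}\operatorname{conv}A(C)$.

The existence of a solution is not assumed. Call $a\in H$ *admissible* if every point of $a+\operatorname{ran}A^*$ is regular.

Starting from $x_1=a$, define

$$u_k=P_C(x_k),\qquad r_k=R(Au_k),\qquad x_{k+1}=x_k-\rho_kA^*r_k. \tag{11}$$

If $r_k=0$, then $u_k$ is a solution and we stop. Otherwise, $\rho_k$ is the largest of the numbers $2^{-j}\|r_k\|^2/\|A^*r_k\|^2$, $j\ge1$, for which

$$\langle r_k,Au_k-Au_{k+1}\rangle\le\tfrac12\|r_k\|^2. \tag{12}$$

In contrast with (1), the step starts at $x_k$ rather than $u_k$. The first trial value is (2) with $\lambda_k=1$, and the norm of $A$ is never used.

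**Theorem 4.** *Assume (B1)–(B3). For every admissible $a$, iteration (11) is well defined, and $\{u_k\}$ either stops at or converges strongly to a point $w\in C$ with $Aw\in Q$. If $H_2=\mathbb R^m$ and $\nu(C)>m$, then almost every $a$ is admissible with respect to any nondegenerate Gaussian measure.*

**Proof.** The last assertion is Lemma 2. Let $a$ be admissible. Consider any convex combination $\bar w=\sum t_iw_i$ of points of $C$ with $A\bar w\in Q$; one exists by (B3).

If $r_k\ne0$, then (3) gives $\langle A^*r_k,u_k-\bar w\rangle>0$, so $A^*r_k\ne0$. Since $x_k$ is regular, (12) holds for all small steps. Thus the iteration is well defined. Assume that it does not stop, and write

$$x_k=a-A^*y_k,\qquad y_k=\sum_{i<k}\rho_ir_i.$$

Consider the nonnegative convex function

$$D(x)=\tfrac12\sum t_i\left(\|x-w_i\|^2-d_C^2(x)\right)=\varphi(x)-\langle x,\bar w\rangle+\tfrac12\sum t_i\|w_i\|^2.$$

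Since $u_{k+1}-\bar w\in\partial D(x_{k+1})$, inequalities (12) and (3) give

$$\begin{aligned}D(x_k)-D(x_{k+1})&\ge\rho_k\langle r_k,Au_{k+1}-A\bar w\rangle\\&\ge\rho_k\left(\langle r_k,Au_k-A\bar w\rangle-\tfrac12\|r_k\|^2\right)\ge\tfrac12\rho_k\|r_k\|^2.\end{aligned} \tag{13}$$

This replaces Fejér monotonicity, and it does not use convexity of $C$. In particular, $\sum_k\rho_k\|r_k\|^2<\infty$.

We claim that $\{y_k\}$ is relatively compact. There are two cases.

In the first case of (B3), choose $\bar w$ so that $Q$ contains the closed ball with center $A\bar w$ and radius $\gamma>0$. Applying (3) with $z=A\bar w+\gamma r_k/\|r_k\|$ gives

$$\langle r_k,Au_k-A\bar w\rangle\ge\|r_k\|^2+\gamma\|r_k\|.$$

Then (13) implies $\gamma\sum_k\rho_k\|r_k\|\le D(a)$, so $\{y_k\}$ converges.

In the second case, choose $\bar w$ and a finite set $W\subseteq C$ such that $\operatorname{conv}A(W)$ contains a ball with center $A\bar w\in Q$ and radius $\gamma>0$. Restricting the supremum defining $\varphi$ to $W$ gives

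$$D(a-A^*y)\ge\gamma\|y\|-\text{const}.$$

By (13), $\{y_k\}$ is bounded in $\mathbb R^m$. This proves the claim.

Take a subsequence $y_{k_i}\to y$. The point $x=a-A^*y$ is regular, so $u_{k_i}\to w:=P_C(x)$. Suppose $Aw\notin Q$. By Lemma 1, $\|r_{k_i}\|\ge\beta$ for some $\beta>0$ and all large $i$. By (3), $\|r_{k_i}\|\le\|Au_{k_i}-A\bar w\|$, so these norms are also bounded above. Summability gives $\rho_{k_i}\to0$.

The first trial step is at least $1/(2\|A\|^2)$. Hence the step $2\rho_{k_i}$ was rejected for all large $i$. With $x_i'=x_{k_i}-2\rho_{k_i}A^*r_{k_i}$, this means

$$\langle r_{k_i},Au_{k_i}-AP_C(x_i')\rangle>\beta^2/2.$$

But $x_i'\to x$, so $P_C(x_i')\to w$ and the left side tends to zero. This contradiction proves $Aw\in Q$.

Finally, apply (13) to the single point $w$, for which

$$D(\cdot)=\tfrac12\left(\|\cdot-w\|^2-d_C^2(\cdot)\right).$$

The sequence $D(x_k)$ is nonincreasing and $D(x_{k_i})\to D(x)=0$, so $D(x_k)\to0$. Every cluster point $y'$ of $\{y_k\}$ therefore satisfies $P_C(a-A^*y')=w$. By compactness and regularity, every subsequence of $\{u_k\}$ has a further subsequence converging strongly to $w$. Hence $u_k\to w$. □

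In infinite dimensions, the hypothesis on $\nu(C)$ holds for a large class of nonconvex sets. Let $\Omega\subseteq\mathbb R^p$ be bounded and measurable, of positive measure. Let $K\subseteq\mathbb R^d$ be any nonempty closed set, and put

$$H=L^2(\Omega;\mathbb R^d),\qquad C=\{u\in H:u(t)\in K\text{ a.e.}\}. \tag{14}$$

**Theorem 5.** *The set (14) satisfies $\nu(C)=\infty$. If $A$ is compact, the admissible points contain a dense $G_\delta$ subset of $H$. Consequently, under (B1)–(B3), iteration (11) stops at or converges strongly to a solution:*

1. *for Gaussian-almost every $a$, if $H_2$ is finite dimensional;*
2. *for a residual set of $a$, if $A$ is compact.*

**Proof.** Let $p^-(e)$ and $p^+(e)$ be the lexicographically smallest and largest points of $P_K(e)$. These are Borel selections of at most linear growth, so

$$d_C^2(x)=\int_\Omega d_K^2(x(t))\,dt.$$

For $x\in H$, let $T=\{t:p^-(x(t))\ne p^+(x(t))\}$. We distinguish two cases.

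If $T$ has positive measure, choose disjoint subsets $T_1,T_2,\dots$ of positive measure. The functions equal to $p^+\circ x$ on $T_i$ and to $p^-\circ x$ elsewhere are affinely independent nearest points. Hence $\dim\partial\varphi(x)=\infty$.

If $T$ is null, let $\{u_j\}\subseteq C$ be a minimizing sequence, and put $u=p^-\circ x$. The nonnegative functions $|u_j-x|^2-d_K^2(x)$ tend to zero in $L^1$. So every subsequence of $\{u_j\}$ has a further subsequence converging to $u$ almost everywhere. Together with $\|u_j-x\|\to\|u-x\|$, this gives $u_j\to u$ in $L^2$. Thus $x$ is regular, and $\nu(C)=\infty$.

Now let $A$ be compact, and define

$$\theta(e)=\min\{1,\operatorname{diam}P_K(e)\},\qquad\omega(x)=\int_\Omega\theta(x(t))\,dt.$$

The function $\theta$ is upper semicontinuous. It vanishes almost everywhere on $\mathbb R^d$, by Lemma 2 applied to $K$ with $m=0$. By Fatou's lemma, $\omega$ is upper semicontinuous on $H$. We have just shown that $\omega(x)=0$ implies that $x$ is regular.

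Let $Z_j$ be the closure of $\{A^*y:\|y\|\le j\}$, which is compact. The sets

$$O_j=\{a:\omega(a+z)<1/j\ \text{ for all }z\in Z_j\}$$

are open, and every point of $\bigcap_jO_j$ is admissible. By Baire's theorem, it remains to prove that each $O_j$ is dense.

Choose a 1-periodic Borel map $g:\mathbb R\to[0,1]^d$ that carries Lebesgue measure on $[0,1]$ to Lebesgue measure on the cube. Put $g_l(t)=g(lt_1)$, where $t_1$ is the first coordinate of $t$. Fix $a$ and $\eta>0$, and suppose that $a+\eta g_l\notin O_j$ for infinitely many $l$. Along a subsequence, there are $z_l\to z$ in $Z_j$ with

$$\omega(a+z_l+\eta g_l)\ge1/j.$$

For every bounded Lipschitz function $\Theta\ge\theta$,

$$\int_\Omega\Theta(a+z_l+\eta g_l)\,dt\longrightarrow\int_\Omega\int_{[0,1]^d}\Theta(a(t)+z(t)+\eta e)\,de\,dt.$$

To verify this, replace $z_l$ by $z$, approximate $a+z$ by simple functions, and apply the Riemann–Lebesgue lemma for periodic functions. The right side is therefore at least $1/j$. It tends to zero as $\Theta$ decreases to $\theta$, a contradiction.

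So $a+\eta g_l\in O_j$ for large $l$. Since $\{g_l\}$ is bounded in $H$ and $\eta$ is arbitrary, $O_j$ is dense. The final assertions follow from Theorem 4. □

**Remark 3.** With $K=\{0,1\}$, Theorem 5 gives strong convergence to a binary function that satisfies the constraint $Au\in Q$ exactly. The absence of atoms is essential to the argument, since the finite set $\{0,1\}^n$ has $\nu=1$. If $C$ is convex, every initial point is admissible in Theorem 4, for every bounded $A$.

**Remark 4.** Two questions are left open.

1. For finite dimensional $H_2$ and $\nu(C)>\dim H_2$, can (B3) be replaced by consistency in Theorem 4?
2. Is the factor $\log n$ in Theorem 2 necessary?

## 5. Conclusions

We found a sharp threshold for the normalized SFP with a projection oracle for $C$, a convex set $Q$, and $m$ rows. If the intersections of $C$ with balls are $(m-1)$-connected, a randomized method needs a number of projections that is logarithmic in the dimension and the accuracy. If they are only $(m-2)$-connected, the worst case is exponential in $n-m$. The equivalent condition $\nu(C)>m$ extends to separable Hilbert spaces. There, under a Slater-type condition, it gives an S-subgradient method that converges strongly from almost every initial point, including for pointwise nonconvex constraints in $L^2$.
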